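# Threshold-Based Exclusive Batching Is Asymptotically 5/7-Optimal for Every Finite-Variance Output Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In exclusive batching (EB), a large language model (LLM) server pauses decoding to prefill new requests. The rule EB($k$) does so whenever $k$ of its $N$ slots are idle. We compare this rule with all non-preemptive EB schedulers that do not know a request's output length before admitting it. We assume a saturated queue, linear iteration costs, i.i.d. output lengths of finite variance, and no capacity limit other than the slots.

As $N\to\infty$, an explicit threshold attains at least $5/7$ of the optimal throughput, for every output distribution and uniformly in the cost coefficients $\beta_p,\beta_d$ charged per token. Thresholds are not optimal in general. With zero per-token costs, bimodal workloads hold every threshold to a fraction of the optimum arbitrarily close to $1/\rho=0.7701\ldots$, where $\rho=\max_{\lambda>0}(1+\lambda)(1-e^{-\lambda})/\lambda$. This constant is exact in the limit of rare long requests. For each phase-type distribution, the threshold is asymptotically optimal once the fixed prefill cost is small enough. The worst-case fraction over all distributions lies between $5/7$ and $1/\rho$; we do not determine it exactly.

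## 1 Introduction

An LLM server does two kinds of work. Prefill reads a prompt, and decode produces one token for each running request. An exclusive-batching server never combines them in one iteration, so each round of admissions interrupts decoding and pays a fixed cost. Frequent admissions pay this cost too often, while rare admissions leave slots empty.

Zhang et al. (2026) address this trade-off with the threshold rule EB($k$). They find the best $k$ in a fluid model with geometric output lengths. They also derive a correction for increasing hazard rates by treating all running requests as new at the start of each decode phase. They leave open the system in which requests keep their ages.

A more basic question remains: is a threshold the right kind of rule? With memoryless lengths, the number of idle slots is the whole state. Real output lengths are not memoryless. A scheduler can use the ages of running requests, and it can time admissions so that later completions coincide. We ask how much such a scheduler can gain.

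An elementary comparison shows that it gains at most a factor of two (Section 3.3). That comparison also allows the competitor to sort requests by length in advance. To improve on it, we must show that every scheduler pays for its uncertainty, however it synchronizes the batch.

Our results concern the slot model of Section 3.1 as $N\to\infty$:

- **A universal guarantee.** For every output distribution of finite variance, the best threshold attains at least $5/7$ of the optimal throughput (Theorem 3.2). This is the main result.
- **A limit on all thresholds.** No guarantee above $1/\rho=0.7701\ldots$ is possible (Theorem 3.3). The constant is sharp when long requests are rare.
- **An optimal regime.** For every phase-type distribution and all sufficiently small prefill overheads, thresholds lose nothing asymptotically (Theorem 3.4).
- **The threshold itself.** It is given by a one-dimensional minimization that accounts for request ages (Proposition 3.1).

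## 2 Related Work

**Exclusive and mixed batching.** Iteration-level scheduling was introduced by Yu et al. (2022) and is used in vLLM (Kwon et al., 2023). Mixed batching places prefill chunks inside decode iterations (Agrawal et al., 2023). Our timing model and the rule EB($k$) come from Zhang et al. (2026), who optimize within the threshold family.

**Scheduling theory for LLM inference.** Lin et al. (2026) give asymptotically optimal controls for large GPU clusters with exponential service times. Ao et al. (2026) show that synchronization can damage throughput when memory grows during service. Bao (2026) gives an asymptotically optimal clairvoyant scheduler in a model that counts only decode steps. None of these treats a shared prefill cost together with general, unknown lengths.

**Group maintenance and inspection.** Refilling slots resembles repairing failed machines at a joint setup cost. Assaf and Shanthikumar (1987) prove that control limits are optimal for exponential lifetimes. Ritchken and Wilson (1990) optimize a fixed family of group-maintenance rules for general lifetimes. Our formula for the best threshold is the periodic-inspection cost of Barlow, Hunter and Proschan (1963).

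**Borrowed ideas.** Lemma A.2 selects a maximal partial sum, as in the cycle lemma of Dvoretzky and Motzkin (1947). The advantage of bursts has a counterpart for repelling particles on a line, where equal spacing can lose to clusters (Ventevogel and Nijboer, 1979; Edwin, 2024).

## 3 Scheduling Model and Guarantees

### 3.1 Problem Formulation

**System model.** A server has $N$ slots and a backlog of $M$ requests. Prompt lengths are i.i.d. with finite mean $\mu_L$. Output lengths $O_j>0$ are i.i.d. and independent of the prompts, with
$$S(t)=\Pr(O>t),\qquad \mu=\mathbb E O,\qquad \mathbb E O^2<\infty .$$
The *decode clock* counts decode iterations and stands still during prefill. We allow it to take real values. A request admitted at clock time $T_j$ holds a slot during $[T_j,T_j+O_j)$.

**Schedulers.** Requests are admitted in order and are never preempted. The time $T_j$ may be any function of the prompts, independent randomness and $O_1,\dots,O_{j-1}$. A scheduler may therefore even learn each output length upon admission.

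EB($k$) runs a prefill phase of exactly $k$ requests whenever at least $k$ slots are idle. Its last phase may be smaller.

**Timing model.** A prefill phase costs $\alpha_p>0$ plus $\beta_p\ge0$ per prompt token. A decode iteration costs $\alpha_d>0$ plus $\beta_d\ge0$ per running request. Put $a=\alpha_p/\alpha_d$. If there are $n$ prefill phases and the last request finishes at clock time $T$, the expected wall-clock time is
$$M(\beta_p\mu_L+\beta_d\mu)+\alpha_d\,\mathbb E[T+an].$$

**Throughput.** Only the last term depends on the scheduler $\pi$. Define its *overhead* and throughput by
$$C_N(\pi)=\liminf_{M\to\infty}\frac NM\,\mathbb E[T+an],\qquad 
\mathrm{TP}_N(\pi)=\Big[\beta_p\mu_L+\beta_d\mu+\frac{\alpha_d}{N}C_N(\pi)\Big]^{-1}.\tag{1}$$
Let $C_N^*=\inf_\pi C_N(\pi)$ and $C_N^{\rm EB}=\min_k C_N(\mathrm{EB}(k))$. By (1), the throughput of the best threshold divided by the optimal throughput is at least $C_N^*/C_N^{\rm EB}$. This holds for all $\beta_p,\beta_d$, even if they depend on $N$, with equality when both are zero.

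### 3.2 Optimal Switching Threshold

If prefills occur every $\tau$ iterations, a request holds its slot for $\lceil O/\tau\rceil$ cycles. Define
$$G(\tau)=1+\sum_{j\ge1}S(j\tau),\qquad P=\min_{\tau>0}\,(a+\tau)G(\tau).\tag{2}$$
The objective is lower semicontinuous and diverges at both ends, so a minimizer $\tau^*$ exists.

**Proposition 3.1 (Best threshold).** *We have $\lim_{N\to\infty}C_N^{\rm EB}=P$. The limit is attained by $k_N=\lfloor(1-N^{-1/3})N/G(\tau^*)\rfloor$.* (Proof in Appendix B.)

For $S(t)=e^{-p_0t}$, the fraction $\theta=1/G(\tau^*)$ solves $\theta/(1-\theta)+\ln(1-\theta)=p_0a$, which is the formula of Zhang et al. By (1), the best threshold never depends on $\beta_d$. The $\beta_d$ term in their Theorem 3.2 comes from resetting request ages.

### 3.3 A Guarantee Against Every Scheduler

Counting slots gives $C_N^*\ge a+\mu$. The bound $G(\tau)\le1+\mu/\tau$ gives $P\le(\sqrt a+\sqrt\mu)^2\le2(a+\mu)$. This is the elementary factor of two. Now put
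$$\rho=\max_{\lambda>0}\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}=1.2984\ldots,\qquad q=S\big(\sqrt{aP}-a\big).$$
Here $q$ is the fraction of requests that are long on the scale of a cycle.

**Theorem 3.2 (Universal guarantee).** *For every $a>0$ and every output distribution of finite variance,*
$$\liminf_{N\to\infty}C_N^*\ \ge\ \max\Big\{\frac57,\ \frac{1-q}{\rho}\Big\}\,P .$$
*In particular, EB($k_N$) attains at least $5/7-o(1)$ of the optimal throughput, uniformly in $\beta_p,\beta_d$.* (Proof in Appendix C.)

The proof has three steps.

1. Any scheduler with low overhead yields a deterministic timetable with low overhead.
2. Looking backward from one well-chosen prefill gives an inspection schedule whose gaps cannot grow quickly.
3. We turn that inspection schedule into a good period $\tau$. This step must handle rounding, since $G$ jumps whenever a multiple of $\tau$ crosses an atom of the distribution.

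### 3.4 The Cost of Using a Threshold

Suppose that most requests finish almost at once and the rest have nearly equal, large lengths. Several prefills in quick succession will fill most slots with long requests. These then decode together and finish together. The successive prefills shrink in size, which a fixed threshold cannot imitate.

**Theorem 3.3 (Bursts beat thresholds).** *For every $\varepsilon>0$ there are $a>0$ and a bounded, atomless output distribution such that $q<\varepsilon$ and $C_N^*\le(1/\rho+\varepsilon)P$ for all $N$.* (Proof in Appendix D.)

Theorems 3.2 and 3.3 match as $q\to0$.

### 3.5 When Thresholds Are Optimal

A phase-type distribution is the law of the absorption time of a finite continuous-time Markov chain started in a transient state. Such laws are weakly dense among all positive laws, and their hazard rates need not be monotone.

**Theorem 3.4 (Small prefill overhead).** *For every phase-type output distribution there is $a_0>0$ such that $\lim_{N\to\infty}C_N^*=P$ for all $0<a\le a_0$.* (Proof in Appendix E.)

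The equality holds at each fixed $a\le a_0$. The value $a_0$ depends on the distribution.

## 4 Evaluation of the Bounds

The table lists the limiting fraction of optimal throughput attained by the best threshold when per-token costs are zero. Positive per-token costs can only raise it.

| Workload | Fraction |
|---|---|
| Any finite-variance distribution | at least $0.714$ |
| Long-request fraction $q$ | at least $0.770(1-q)$ |
| Worst bimodal distributions | below $0.771$ |
| Phase-type, $a\le a_0$ | $1$ |

The loss appears at moderate parameters. Take $a=10$, with lengths uniform on $(0,1)$ with probability $0.82$ and uniform on $(180,181)$ otherwise. Formula (13) in Appendix D, with bursts of ten prefills, gives $C_N^*<60.6$ and $P>73.1$. These figures are calculations in the model, not GPU measurements.

## 5 Conclusion

In the saturated slot model with large batches, counting idle slots secures $5/7$ of the optimal throughput for every finite-variance workload. It can lose about $23\%$ when fixed costs dominate and admissions can synchronize long requests. It loses nothing for phase-type lengths with small prefill overhead. We conjecture that $1/\rho$ is the exact universal constant. Extending the guarantee to a KV-cache memory constraint is also open.

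---

## Appendix A. From Schedulers to Timetables

A *timetable* consists of times $0\le t_1\le\dots\le t_n$ and masses $x_i\ge0$ with
$$x_i+\sum_{j<i}x_jS(t_i-t_j)\le1\qquad\text{for all }i.\tag{3}$$
Write $X=\sum_i x_i$. Call $c>0$ *certified* if $cX-t_n-an$ is bounded above over all timetables. Call it *certified for equal masses* if this holds over timetables whose masses are all equal.

These definitions and (2) also make sense for a length $Y$ with an atom at zero. We write $P(Y)$ for the corresponding value of (2). It is monotone in the stochastic order.

### A.1 Removing the Randomness

**Lemma A.1.** *If $c$ is certified, then $\liminf_N C_N^*\ge c$. If it is certified for equal masses, then $\liminf_N C_N^{\rm EB}\ge c$.*

*Proof.* For deterministic $t$, let $B(t)\le N$ be the number of running requests, and put $\tilde B(t)=\sum_{j:T_j\le t}S(t-T_j)$. The terms
$$\mathbf 1\{T_j\le t\}\big(S(t-T_j)-\mathbf 1\{O_j>t-T_j\}\big)$$
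are martingale differences in $j$. Their conditional variances sum to at most $\tilde B(t)$. Hence $\mathbb E(\tilde B-B)^2\le\mathbb E\tilde B=\mathbb EB\le N$, and so $\mathbb E(\tilde B(t)-N)_+\le\sqrt N$.

Fix $\varepsilon\in(0,1)$ with $S(\varepsilon)>0$, and put $H=cM/N$. For $0\le m\le\lceil H/\varepsilon\rceil$, call the cell $((m-1)\varepsilon,m\varepsilon]$ *bad* if $\tilde B(m\varepsilon)>(1+\varepsilon)N$. A cell contains at most $\tilde B(m\varepsilon)/S(\varepsilon)$ admissions. In a bad cell, $\tilde B\le2(\tilde B-N)/\varepsilon$. The number $Z$ of admissions in bad cells therefore satisfies
$$\mathbb EZ\le\Big(\frac H\varepsilon+2\Big)\frac{2\sqrt N}{\varepsilon S(\varepsilon)}.$$

Suppose $T\le H$. Discard the last prefill phase and all phases in bad cells. If the remaining phases have times $s_i$ and sizes $k_i$, set
$$t_i=s_i+i\varepsilon,\qquad x_i=\frac{S(\varepsilon)k_i}{(1+\varepsilon)N}.$$
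When $s_i$ lies in cell $m$, we have $t_i-t_j\ge m\varepsilon-s_j$ for $j<i$. The left side of (3) is thus at most $\tilde B(m\varepsilon)/((1+\varepsilon)N)\le1$. So this is a timetable, and for EB($k$) its masses are equal.

Certification gives a constant $B_0\ge0$ with
$$\frac{cS(\varepsilon)(M-Z-N)}{(1+\varepsilon)N}\le\Big(1+\frac\varepsilon a\Big)(T+an)+B_0 .$$
This also holds trivially when $T>H$. Take expectations and multiply by $N/M$. Then let $M\to\infty$, $N\to\infty$ and $\varepsilon\to0$, in that order. All estimates are uniform over schedulers. ∎

### A.2 Looking Back from One Prefill

Rescale time so that $a=1$. Since $x_i\le1$, every $c\le1$ is certified.

A *$c$-profile* consists of numbers $b_0,\dots,b_r\ge1$ and $1=S_0\ge S_1\ge\dots\ge S_r\ge S_{r+1}=0$ such that
$$z_k:=\sum_{l\le k}b_lS_l\ge b_k\quad(0\le k\le r),\qquad z_r=c.\tag{4}$$
Its *associated length* $\tilde O$ equals $d_m=\sum_{k<m}(b_k-1)$ with probability $\nu_m=S_{m-1}-S_m$, for $1\le m\le r+1$. Thus
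$$\mathbb E\tilde O=c-1-A,\qquad A:=\sum_{k\ge1}S_k.\tag{5}$$

Write $O_\Lambda=\min(O,\Lambda)$. Then $P(O_\Lambda)\to P(O)$ as $\Lambda\to\infty$. Indeed, for $\Lambda\ge1$ the minimizing periods lie in the fixed interval $[\mathbb E\min(O,1)/P,\ P]$. On this interval, truncation changes $G(\tau)$ by at most $\mathbb E[1+O/\tau;\,O>\Lambda]$, which tends to zero uniformly.

**Lemma A.2.**

*(a) If $c$ is not certified, then for every $\Lambda>0$ there is a $c$-profile whose associated length stochastically dominates $O_\Lambda$. It satisfies $S_1\le S(0)$.*

*(b) If $c$ is not certified for equal masses, then $c\ge P$.*

*Proof.* Take a timetable with $cX-t_n-n\ge\Lambda$. Deleting entries with $cx_i<1$ preserves this inequality and (3). Choose $i$ to maximize
$$Z_i=\sum_{j\le i}(cx_j-1)-t_i .$$
Put $r=i-1$, $b_k=cx_{i-k}$ and $s_k=t_i-t_{i-k}$. For $1\le k\le r$, put $S_k=\Pr(O_\Lambda>s_k)$.

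Maximality gives $s_k\le d_k$ for $1\le k\le r$. Also $d_{r+1}\ge Z_i\ge\Lambda$. Hence $\Pr(O_\Lambda>d_k)\le S_k$ for $1\le k\le r+1$, which is the required domination.

Since $S(s_l-s_k)\ge S_l$ for $l>k$, constraint (3) at entry $i-k$ gives
$$b_k+\sum_{l>k}b_lS_l\le c .$$
Increase $b_0$ until this is an equality for $k=0$. Domination is preserved, and the inequalities become (4). This proves (a).

With equal masses, all $b_k$ initially equal some $b>1$, so nothing was deleted and $d_k=k(b-1)$. Before increasing $b_0$, the inequality for $k=0$ gives
$$c\ge b\Big(1+\sum_{k\ge1}\Pr\big(O_\Lambda>k(b-1)\big)\Big)\ge P(O_\Lambda).$$
Let $\Lambda\to\infty$. ∎

## Appendix B. Proof of Proposition 3.1

Lemmas A.1 and A.2(b) give $\liminf_N C_N^{\rm EB}\ge P$.

For the upper bound, put $\tau=\tau^*$, $k=k_N$ and $\delta=N^{-1/3}$. Let $Y_i(s)$ count the requests in batches $j<i$ whose length exceeds $(i-j)\tau+s$. Let $\Delta_i$ be the least $s\ge0$ with $Y_i(s)\le N-k$. Set $t'_1=0$ and $t'_i=t'_{i-1}+\tau+\Delta_i$.

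Since $t_i'-t_j'\ge(i-j)\tau+\Delta_i$, admitting batch $i$ at $t'_i$ is feasible. By induction, EB($k$) admits every batch no later than this.

The count $Y_i(s)$ is a sum of independent indicators. Its mean and variance are at most
$$k\sum_{j\ge1}S(j\tau+s)\le k(G(\tau)-1)\le N-k-\delta N .$$
Chebyshev's inequality gives
$$\mathbb E\Delta_i\le\frac{k}{\delta^2N^2}\int_0^\infty\sum_{j\ge1}S(j\tau+s)\,ds\le\frac{\mathbb EO^2}{2\tau N^{1/3}} .$$
Finishing the last requests adds at most $\mathbb E\max_{j\le M}O_j=o(M)$. Therefore $C_N(\mathrm{EB}(k))\le(N/k)(a+\tau+O(N^{-1/3}))$, which tends to $P$. ∎

## Appendix C. Proof of Theorem 3.2

Take $a=1$. By Lemma A.1, it suffices to show that every uncertified $c$ is at least $5P/7$ and at least $(1-q)P/\rho$. Any such $c$ exceeds $1$.

For the first bound, suppose $c<5P/7$, and put
$$u=\sqrt{7c/5},\qquad\tau=u-1>0 .$$
Lemma A.2(a), with $\Lambda$ large, gives a $c$-profile with $P(\tilde O)>u^2$. Writing $g(\sigma)=\sum_{j\ge1}\Pr(\tilde O>j\sigma)$, this means
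$$(1+\sigma)(1+g(\sigma))>u^2\qquad\text{for all }\sigma>0.\tag{6}$$
We derive a contradiction, distinguishing whether $d_1\ge\tau$ or $d_1<\tau$.

### C.1 The Case $d_1\ge\tau$

In this case we fit the period to the heaviest atom. Let $\mathrm{rem}_\sigma(\ell)=\ell-\sigma(\lceil\ell/\sigma\rceil-1)$, which lies in $(0,\sigma]$. Then $\sigma g(\sigma)=\mathbb E\tilde O-\mathbb E\,\mathrm{rem}_\sigma(\tilde O)$. Inequality (6) says that $\sigma g(\sigma)>\tau^2-(\sigma-\tau)^2/(1+\sigma)$. With (5), we obtain
$$A+\mathbb E\,\mathrm{rem}_\sigma(\tilde O)-\frac{(\sigma-\tau)^2}{1+\sigma}<D,\qquad D:=c-1-\tau^2=2u-2-\tfrac27u^2.\tag{7}$$
We have $D\le\min\{\tau,\,u/2,\,3/2\}$. Indeed, the three differences are
$$\tfrac17(2u^2-7u+7),\qquad\tfrac1{14}(4u^2-21u+28),\qquad\tfrac27\big(u-\tfrac72\big)^2,$$
and the first two have negative discriminants.

Let $\nu=\nu_m$ be the largest of the probabilities, and put $L=d_m\ge\tau$. Since $S_k\ge1-k\nu$,
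$$A\ge\sum_{k\ge1}(1-k\nu)_+.\tag{8}$$
Put $j=\lfloor L/\tau\rfloor$, $\sigma=L/j$ and $\delta=\sigma-\tau$. Then $0\le j\delta<\tau$.

**Suppose $\delta\le\nu(1+\sigma)$.** Since $\mathrm{rem}_\sigma(L)=\sigma$, the left side of (7) is at least $A+\nu\sigma-\nu\delta=A+\nu\tau$.

The function $\nu\mapsto\nu\tau+\sum_{k\ge1}(1-k\nu)_+$ is linear between consecutive points $1/J$. Its value at $1/J$ is $(J-1)/2+\tau/J$. This equals $\tau$ for $J=1$ and $u/2$ for $J=2$. It is at least $\min\{u/2,3/2\}$ for $J\ge3$. So the function is always at least $D$, contradicting (7).

**Suppose $\delta>\nu(1+\sigma)=\nu(u+\delta)$.** Then $\nu<1/2$ and $\delta>\nu u/(1-\nu)$. Use (7) at period $\tau$, where $\mathrm{rem}_\tau(L)=j\delta$. This gives
$$A+\frac{u\nu^2}{1-\nu}<D.\tag{9}$$
By (8), $A\ge\max\{2-3\nu,\ 3-6\nu\}$. Hence
$$(1-\nu)\Big(A+\frac{3\nu^2}{1-\nu}-\frac32\Big)\ge\max\Big\{\tfrac12(3\nu-1)(4\nu-1),\ \tfrac32(1-2\nu)(1-3\nu)\Big\}\ge0 .$$
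The first entry covers $\nu\ge1/3$, and the second covers $\nu\le1/3$.

Put $u'=\min(u,3)$. Since $\nu^2/(1-\nu)<1/2$, it follows that $A+u'\nu^2/(1-\nu)\ge u'/2\ge D$. This contradicts (9).

### C.2 The Case $d_1<\tau$: Averaging over Periods

Define
$$K=\max\Big\{1,\ \tau+\frac{\min(1,\tau)}u\Big\},\qquad\varphi(s)=s-\frac{s^2}{2K},$$
$$Q=(b_0-1)\varphi(S_1)+\sum_{k\ge1}(b_k-1)\varphi(S_k).$$

**Lemma C.1.** *If (6) holds and $d_1<\tau$, then $Q\ge\tau^2$.*

*Proof.* Let $Y=\tilde O+\varepsilon U$, where $U$ is independent and uniform on $(0,1)$, and $d_1+\varepsilon<\tau$. The function $g_Y(\sigma)=\sum_{j\ge1}\Pr(Y>j\sigma)$ is continuous and satisfies (6). In particular $g_Y(\tau)>\tau$, so $g_Y(\sigma)=\tau$ for some $\sigma\ge\tau$.

For $Y>\sigma$, put $j(Y)=\lceil Y/\sigma\rceil-1$ and $\sigma_Y=Y/j(Y)>\sigma$. For an independent copy $Y'$, let
$$v=\Pr(Y'>\sigma,\ \sigma_{Y'}\le\sigma_Y\mid Y).$$
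Raising the period from $\sigma$ to $\sigma_Y$ reduces the count $\#\{j\ge1:j\sigma<Y'\}$ by at least one on this event. Thus $g_Y(\sigma_Y)\le\tau-v$, and $v\le\min(1,\tau)$.

Now (6) gives $(1+\sigma_Y)(u-v)>u^2$. This rearranges to
$$\frac\tau{\sigma_Y}<1-\frac v{\tau+v/u}\le1-\frac vK .$$
By the symmetry of $Y$ and $Y'$,
$$\mathbb E[Yv;\,Y>\sigma]\ge\tfrac12\,\mathbb E[\min(Y,Y');\,Y>\sigma,\ Y'>\sigma].$$
Since $\tau=g_Y(\sigma)=\mathbb E[Y/\sigma_Y;\,Y>\sigma]$, we conclude that
$$\tau^2\le\mathbb E[Y(1-v/K);\,Y>\sigma]\le\int_0^\infty\varphi\big(\Pr(Y>\max(t,\sigma))\big)\,dt .$$
The function $\varphi$ increases on $[0,1]$, and the probability in the integrand is at most $\min\{S_1,\Pr(Y>t)\}$. Letting $\varepsilon\to0$ gives $\tau^2\le Q$. ∎

### C.3 The Case $d_1<\tau$: A Potential Function

Lemma C.1 forces $r\ge1$ and $S_1>0$. We now show that $Q<\tau^2$. Put
$$\gamma=2u,\qquad K'=K+\tfrac14,\qquad\Psi(z)=\frac{4\gamma}{1+\gamma}-\frac{4\gamma}{z+\gamma}.$$

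**Lemma C.2.** *For $1\le z\le c$,*
$$\frac{4\gamma}{(1+\gamma)(z+\gamma)}\le\frac1z+\frac{(z-1)^2}{2K'z^2}.\tag{10}$$

*Proof.* Put $x=\gamma/z$, $\omega=1-1/z$ and $\kappa=2K'/(1+\gamma)$. Using $4x/(1+x)=1+x-(x-1)^2/(1+x)$, inequality (10) becomes
$$\omega-\frac{\omega^2}\kappa\le\frac{(x-1)^2}{1+x}.\tag{11}$$

Suppose $u\le14/9$. Then $K=1$, $\kappa\le5/6$, and $x\ge\gamma/c=14/(5u)\ge9/5$. The left side of (11) is at most $\kappa/4\le5/24$. The right side is at least $8/35$, which is larger.

Suppose $u>14/9$. The left side of (11) is at most $\kappa-\omega=(x-x_1)/\gamma$, where $x_1=\gamma(1-\kappa)$. There are three possibilities:

| $K$ | Range used | $x_1$ |
|---|---|---|
| $1$ | $u>14/9$ | $u(4u-3)/(2u+1)$ |
| $u-1/u$ | $u\le2$ | $(u+4)/(2u+1)$ |
| $u-1+1/u$ | $u\ge2$ | $(5u-4)/(2u+1)$ |

In each case $x_1\ge6/5$. Since $\gamma>3.1$,
$$\gamma(x-1)^2-(x-x_1)(1+x)\ge2.1x^2-6x+4.3>0 .$$
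This proves (11). ∎

**Terms with $k\ge2$.** Write $z=z_k$ and $t=b_kS_k=z_k-z_{k-1}\in[0,z-1]$. The expression
$$(b-1)\varphi(t/b)=t\Big(1-\frac1b\Big)\Big(1-\frac t{2Kb}\Big)$$
increases for $b\ge b_k$. By (4) we may replace $b_k$ with $z$, which gives
$$(b_k-1)\varphi(S_k)\le t-t\Big[\frac1z+\frac{t(z-1)}{2Kz^2}\Big].$$
The bracket is linear in $t$, while $4\gamma/((z+\gamma)(z+\gamma-t))$ is convex in $t$. The bracket is at least this convex function at $t=0$, by AM–GM, and at $t=z-1$, by (10). It is therefore at least as large on the whole interval. Hence
$$(b_k-1)\varphi(S_k)\le(z_k-z_{k-1})-\big(\Psi(z_k)-\Psi(z_{k-1})\big).\tag{12}$$

**The first two terms.** Their sum is $Q_1=(b_0+b_1-2)\varphi(S_1)$. Put $z=z_1$ and $w=z-1$. We claim that $Q_1\le w-\Psi(z)$.

Keep $z$ and $S_1$ fixed, and increase $b_1$ while decreasing $b_0$, until $b_0=1$ or $b_1=z$. This does not decrease $Q_1$. If $b_0=1$, the argument for (12) proves the claim.

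Otherwise put $e=b_0-1\in[0,w]$, so that $S_1=(w-e)/z$. Then
$$\begin{aligned}
Q_1&=\frac{w^2-e^2}z-\frac{(w+e)(w-e)^2}{2Kz^2}\\
&\le\frac{w^2}z-\frac{w^3-w^2e+(2Kz-w)e^2}{2Kz^2}\\
&\le\frac{w^2}z-\frac{w^3}{2Kz^2}\Big(1-\frac w{4(2Kz-w)}\Big).
\end{aligned}$$
The last step minimizes the quadratic in $e$.

The final factor is at least $K/K'$ exactly when $(4K+5)w\le8Kz$. This is clear for $K\ge5/4$. If $K<5/4$, then $u<2$, so $z\le c<3$ and $w/z<2/3$, which again suffices. Thus, by (10),
$$Q_1\le w-w\Big[\frac1z+\frac{w^2}{2K'z^2}\Big]\le w-\Psi(z).$$

**Summation.** Adding (12) over $k\ge2$ gives $Q\le c-1-\Psi(c)$. Substituting $c=5u^2/7$ and $\gamma=2u$,
$$\tau^2-\big(c-1-\Psi(c)\big)=\frac{2\,(10u^4-37u^3-7u^2+133u-98)}{7(1+2u)(5u+14)}.$$
The quartic equals
$$(u-2.3)^2(10u^2+9u-18.5)+0.29u-0.135,$$
which is positive for $u\ge1$. So $Q<\tau^2$, contradicting Lemma C.1. This proves $c\ge5P/7$.

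### C.4 Rare Long Requests

Assume $p=1-q>0$, since otherwise there is nothing to prove. Put $\tau_0=\sqrt P-1$ and $O^\circ=O\,\mathbf 1\{O>\tau_0\}$. From $P\le(1+\tau_0)G(\tau_0)$ we get
$$\mathbb EO^\circ\ge\tau_0(G(\tau_0)-1)\ge\tau_0^2 .$$

Every timetable for $O$ is one for $O^\circ$, so $c$ is uncertified for $O^\circ$. Apply Lemma A.2(a) to $O^\circ$. It gives $S_k\le q$ for $k\ge1$, and
$$\mathbb E\min(O^\circ,\Lambda)\le qd_1+\sum_{k\ge1}(b_k-1)S_k=c-1-A-p(b_0-1).$$
By (4), $z_{k-1}\ge(1-S_k)z_k$, so $\ln(z_k/z_{k-1})\le S_k/p$. Also $\ln z_0\le b_0-1$. Hence $A+p(b_0-1)\ge p\ln c$. Letting $\Lambda\to\infty$,
$$\tau_0^2\le c-1-p\ln c\le\frac cp-1-\ln\frac cp .$$
The last inequality follows from $q\ln c+\ln(1/p)\le cq/p$.

Write $c/p=e^\lambda$, with $\lambda>0$. By Cauchy–Schwarz,
$$P=(1+\tau_0)^2\le(1+1/\lambda)(\lambda+\tau_0^2)\le(1+1/\lambda)(e^\lambda-1)\le\rho\,c/p .$$
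This completes the proof of Theorem 3.2. ∎

## Appendix D. Proof of Theorem 3.3

Let $O$ be uniform on $(0,1)$ with probability $1-\eta$, and uniform on $(\ell,\ell+1)$ with probability $\eta$. Fix an integer $m\le\ell$.

Run rounds of length $\ell+m$. In each round, fill all idle slots at the relative times $0,1,\dots,m-1$. All requests finish by the end of the round, so the rounds are i.i.d.

A slot receives requests until it draws a long one or has received $m$. Its expected number of requests per round is $(1-(1-\eta)^m)/\eta$. On the other hand, $G(\tau)\ge1-\eta+\eta\ell/\tau$. The elementary renewal theorem and Cauchy–Schwarz give
$$C_N^*\le\frac{\eta(\ell+m+am)}{1-(1-\eta)^m},\qquad P\ge\Big(\sqrt{a(1-\eta)}+\sqrt{\eta\ell}\Big)^2.\tag{13}$$

Let $\lambda$ attain the maximum defining $\rho$. Take $a=m^2$, $\eta=\lambda/m$ and $\ell=\lambda m^3$. After division by $a$, the two bounds in (13) converge as $m\to\infty$ to
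$$\frac{\lambda(1+\lambda)}{1-e^{-\lambda}}\qquad\text{and}\qquad(1+\lambda)^2 .$$
Their ratio is $1/\rho$. For large $m$ we also have $\sqrt{aP}-a\ge1$, so $q\le\eta\to0$. ∎

## Appendix E. Proof of Theorem 3.4

We use the following standard properties of phase-type laws (Asmussen, 2003, Chapter III):

- The density $f$ is positive on $(0,\infty)$, and $f/S$ is bounded.
- For each $\Delta>0$, the quantity $m(\Delta)=\inf_s\Pr(O\le s+\Delta\mid O>s)$ is positive.
- The renewal density $h=\sum_{j\ge1}f^{*j}$ is smooth on $[0,\infty)$ and tends to $1/\mu$. Its derivatives decay exponentially.

Below, $C$ denotes constants that depend only on the distribution.

### E.1 Periodic Configurations

Fix $T\ge1$. Let $\Pi$ be a nonempty $T$-periodic set with $n$ points per period. Follow one slot that is refilled at every point of $\Pi$ at which it is idle. Its admission points modulo $T$ form an irreducible Markov chain. The stationary admission probabilities $x_i$, and the corresponding probabilities $w_i$ for the reflected set, satisfy
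$$\sum_{j\le i}x_jS(t_i-t_j)=1,\qquad\sum_{i\ge j}w_iS(t_i-t_j)=1 .$$
Multiply constraint (3) by $w_i$ and sum over a period. This shows that $v(\Pi):=\sum x_i=\sum w_i$, summed over a period, is the largest total of any feasible periodic masses on $\Pi$.

Define the forward and backward idle probabilities
$$y_\Pi(t)=1-\sum_{t_j<t}x_jS(t-t_j),\qquad y^*_\Pi(t)=1-\sum_{t_i>t}w_iS(t_i-t).$$
Let $\Pi'$ be obtained by adding one point $t$ per period. Multiplying the equations for the masses of $\Pi'$ at the old points by $w_i$ and summing gives
$$v(\Pi')-v(\Pi)=y_{\Pi'}(t)\,y^*_\Pi(t).\tag{14}$$

Within each gap, $y=y_\Pi$ rises from zero with slope $\psi(t)=\sum_{t_j<t} x_jf(t-t_j)\le C$. At distance $\Delta$ into the gap, $y\ge m(\Delta)$. Also $\mu v=T-\int_0^Ty$. The slope satisfies
$$\psi=\frac1\mu-\mathcal Ky,\qquad(\mathcal Ky)(t)=h(0)y(t)+\int_0^\infty h'(s)y(t-s)\,ds.\tag{15}$$

To check (15), note that $\psi=f*(\psi-y')$ in the sense of distributions. At a nonzero frequency $\xi$, this gives $\hat\psi=-i\xi\hat f\hat y/(1-\hat f)$. We also have $i\xi\hat f/(1-\hat f)=h(0)+\widehat{h'}$. The zero mode follows from $\mu v=T-\int y$ and $h(0)+\int h'=1/\mu$.

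If all gaps are small enough, then $y$ is uniformly small, and (15) gives
$$\frac1{2\mu}\le\psi\le\frac2\mu.\tag{16}$$
The same statements hold for $y^*$ in reversed time.

### E.2 An Optimal Configuration Has Comparable Gaps

Choose $\Pi$ to maximize $v(\Pi)-an/P$. A maximizer exists because $v\le T/\mu$ bounds the relevant $n$, and limits of feasible configurations remain feasible after coincident points are merged.

Adding the midpoint of a gap $\Delta$ cannot improve the objective. By (14), $m(\Delta/2)^2\le a/P\le a/\mu$. So the largest gap tends to zero with $a$, uniformly in $T$. For small $a$, (16) therefore holds for $\Pi$, and also after one point is added or removed.

Adding a midpoint now gives $(\Delta/(4\mu))^2\le a/P$. Thus every gap is at most
$$\delta:=4\mu\sqrt{a/P}.$$
Removing a point between gaps $\Delta$ and $\Delta'$ gives $4\Delta\Delta'/\mu^2\ge a/P$, that is, $\Delta\Delta'\ge\delta^2/64$. Hence all gaps lie in $[\delta/64,\delta]$. Note that $\delta\to0$ as $a\to0$.

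### E.3 Convexity of the Idle Time

We show that, for small $\delta$, the idle time $I=\int_0^Ty$ is convex on the set of gap vectors in $[\delta/64,\delta]^n$ with sum $T$.

Fix such a vector and replace each gap $\Delta_i$ by $(1+\varepsilon e_i)\Delta_i$, where $\sum e_i\Delta_i=0$. Let $e(t)=e_i$ on gap $i$. Pull all functions back to the original circle by the corresponding piecewise linear change of time. Let $J$ denote integration from the most recent point of $\Pi$. Its norm on $L^1$, $L^2$ and $L^\infty$ is at most $\delta$. Equation (15) becomes
$$y_\varepsilon=(1+\varepsilon e)J\psi_\varepsilon,\qquad\psi_\varepsilon=\frac1\mu-\mathcal K_\varepsilon y_\varepsilon,$$
where, with $E_s(t)=\int_{t-s}^te$,
$$(\mathcal K_\varepsilon y)(t)=h(0)y(t)+\int_0^\infty h'\big(s+\varepsilon E_s(t)\big)\big(1+\varepsilon e(t-s)\big)y(t-s)\,ds .$$
For small $\delta$ this system is a contraction, so its solution depends smoothly on the gaps.

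Dots denote derivatives at $\varepsilon=0$. Since $\|E_s\|_2\le s\|e\|_2$, Minkowski's and Hölder's inequalities give, for any function $\phi$,
$$\|\dot{\mathcal K}\phi\|_2\le C\|e\|_2\|\phi\|_\infty,\qquad\|\dot{\mathcal K}\phi\|_1\le C\|e\|_2\|\phi\|_2,\qquad\|\ddot{\mathcal K}\phi\|_1\le C\|e\|_2^2\|\phi\|_\infty .$$
Also $\mathcal K$ has norm at most $C$ on each of these spaces, and $\|y\|_\infty\le C\delta$.

Differentiating once gives $\dot y=ey+J\dot\psi$ and $\dot\psi=-\dot{\mathcal K}y-\mathcal K\dot y$. For small $\delta$, it follows that
$$\|\dot y\|_2+\|\dot\psi\|_2\le C\delta\|e\|_2 .$$
Differentiating again gives
$$\ddot y=2eJ\dot\psi-J\big(\ddot{\mathcal K}y+2\dot{\mathcal K}\dot y+\mathcal K\ddot y\big),$$
so $\|\ddot y\|_1\le C\delta^2\|e\|_2^2$.

By (16), the integral of $y$ over gap $i$ is at least $\Delta_i^2/(4\mu)$. Since $I(\varepsilon)=\int(1+\varepsilon e)y_\varepsilon$,
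$$\ddot I=\int(2e\dot y+\ddot y)\ge2\int e^2y-C\delta^2\|e\|_2^2\ge\Big(\frac\delta{128\mu}-C\delta^2\Big)\|e\|_2^2 .$$
This is nonnegative for small $\delta$.

By cyclic symmetry, equal spacing is a critical point of $I$ under the constraint that the gaps sum to $T$. By convexity it minimizes $I$, and so it maximizes $v$. Thus the maximizer of Section E.2 satisfies
$$v(\Pi)\le\frac n{G(T/n)}\le\frac{T+an}P .$$
Because it maximizes $v-an/P$, the inequality $v\le(T+an)/P$ holds for every periodic configuration with $T\ge1$.

### E.4 Return to Finite Timetables

Repeat a finite timetable with period $t_n+H$, where $H>1$, merging coincident points. By (3), each unit interval carries mass at most $1/S(1)$. Earlier copies therefore add at most
$$\eta_H=\frac1{S(1)}\sum_{j\ge0}S(H+j)$$
to the left side of (3). Dividing the masses by $1+\eta_H$ restores feasibility. Hence
$$\frac P{1+\eta_H}\,X\le t_n+H+an .$$
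Since $\eta_H\to0$ as $H\to\infty$, every $c<P$ is certified. Lemma A.1 and Proposition 3.1 complete the proof. ∎
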